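# On Poisson limits for resampled means, and stable limits for bootstrap estimates of $L^p$ error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the bootstrap distribution of a sample mean at the scale of its individual atoms. The data are assumed to have a density that is Hölder continuous in $L^1$, and an everywhere finite moment generating function. Given the sample mean and the first $O(\log n)$ digits of each observation, the number of resampled means falling in exponentially small windows, scaled by a power of the resample probabilities, is asymptotically Poisson. Its mean is given by a saddlepoint formula, on compact subsets of the large deviation range. From this we obtain the limit law of the bootstrap estimate of $L^p$ error, $p>1$, for a smooth function of the mean that has a nondegenerate simple pole and satisfies a mild growth condition. The estimate is the normal-theory value plus an explicit multiple of an asymptotically positive stable variable of index $1/p$, which is asymptotically independent of the leading digits of the data. A similar law holds for Monte Carlo approximations over a range of exponentially large numbers of resamples. Applied to sampling without replacement, the same Poisson theorem closes the gap left by Borgs, Chayes, Mertens and Pittel in the phase diagram of constrained integer partitioning.

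*Key words and phrases.* Bootstrap, $L^p$ error, number partitioning, Poisson process, ratio estimator, saddlepoint approximation, stable law.

## 1. Introduction

Efron (1979) introduced the bootstrap largely as a way of estimating standard errors. Most of its theory, however, concerns convergence in distribution, which does not determine the behaviour of moments. Ghosh, Parr, Singh and Babu (1984) examined this difficulty for the median. Shao (1992) and Gonçalves and White (2005) studied truncated variance estimators. Kato (2011) and Cheng (2015) proved moment consistency for $M$-estimators under global conditions, and Hahn and Liao (2021) showed that bootstrap standard errors lead to potentially conservative inference.

In their study of kernel mode estimation, Grund and Hall (1995) distinguished the limit of an estimator's moments from the moments of its limit. They found that the actual $L^p$ error converges only if the population has a finite $p$th moment, whereas a moment of any positive order suffices for their bootstrap estimate of that error. They attributed the contrast to the different behaviour of extremes in resamples and in the population.

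A kernel mode estimator cannot stray far from the range of the data, so its resampled extremes are easily bounded. The other common cause of infinite moments is a pole, as in a ratio of means or the location of the peak of a fitted parabola. Here the extreme resamples are those, among almost $4^n$, whose means fall closest to the pole. To describe them one must understand the bootstrap distribution at exponentially small scales, and far from its centre. The number and sizes of its atoms are known [Hall (1992), Appendix I], as are smooth saddlepoint approximations to it [Davison and Hinkley (1988); Jing, Feuerverger and Robinson (1994)]. Neither tells us where the atoms lie.

Section 2 shows that, under condition (1.1) below, the atoms behave like the points of a Poisson process whose intensity is a saddlepoint density. One consequence is that, within a compact part of the large deviation range, the usual saddlepoint approximation has vanishing relative error on any set, however irregular, to which it assigns much more mass than the largest atom. The set may depend on the sample mean and on the leading digits of the data.

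Section 3 determines what the bootstrap estimate $\hat\mu_p$ of $L^p$ error is measuring when the statistic has a nondegenerate simple pole. For $p>1$,
$$\hat\mu_p=n^{-p/2}\{\sigma^pE|N|^p+o_P(1)\}+D_n^pZ_n .$$
Here $\sigma^2$ is the asymptotic variance, $D_n$ is an explicit function of the leading digits of the data, and $Z_n$ is asymptotically positive stable and independent of those digits. When $D_n$ grows exponentially, a few resamples account for nearly all of $\hat\mu_p$. In that case two samples that share their mean and their leading digits, and are otherwise independent, give bootstrap root mean squared errors whose ratio is asymptotically the modulus of a Cauchy variable. Section 4 illustrates this for a ratio of normal means.

The closest earlier work is on random number partitioning. Following Karmarkar, Karp, Lueker and Odlyzko (1986) and the random energy heuristic of Mertens (2000), Borgs, Chayes and Pittel (2001) proved a Poisson limit for the smallest values of $|\sum\pm Y_i|$. Bauke and Mertens (2004) conjectured that such limits hold widely. Bovier and Kurkova (2006) and Borgs, Chayes, Mertens and Nair (2009) proved versions of that conjecture by computing factorial moments and treating linearly dependent configurations separately, and we borrow this method. The latter authors also showed that, with a nonrandom normalisation, the Poisson limit fails once the sums are of order $n^{3/4}$. We need deviations of order $n$, and reach them by conditioning on rounded data. The passage from Poisson points to stable sums is classical [LePage, Woodroofe and Zinn (1981)]; Ben Arous, Bogachev and Molchanov (2005) treat exponentially many independent summands.

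Deviations of order $n$ also occur when the two parts of a partition have prescribed, unequal sizes. Borgs, Chayes, Mertens and Pittel (2004) obtained a random saddlepoint formula for that problem in part of the parameter space. They left open a region of the phase diagram, the form of the transition and the uniqueness of the optimum. Section 4 answers these three questions.

Throughout, $Y_1,\dots,Y_n$ are independent copies of a random $d$-vector $Y$, with average $\bar Y$. We assume that $Y$ has a density $f$ and that, for some $0<\gamma\le1$,
$$\int|f(y+v)-f(y)|\,dy\le C|v|^\gamma\quad\text{and}\quad Ee^{v\cdot Y}<\infty\qquad\text{for all }v\in\mathbb R^d. \tag{1.1}$$
Uniform and nondegenerate normal distributions satisfy (1.1). Vectors such as $(U,U^2)$, which have no density, are not covered. We write $\bar Y^*$ for the mean of a bootstrap resample, $P'$ and $E'$ for probability and expectation given the data, $N$ for a standard normal variable, and $\tilde y=(1,y)$. Positive constants $c,C$ may change from line to line. A sequence is *negligible* if it is $O(n^{-\lambda})$ for every $\lambda>0$.

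## 2. Poisson approximation for resampled means

A resample of size $m$ is a vector $w$ of nonnegative integers with $\sum w_i=m$. Its mean is $\bar Y_w=m^{-1}\sum w_iY_i$. We give it the weight $\omega_w=\prod_i c_{w_i}$, according to one of two schemes.

**(B)** $m=n$, $\rho=1$ and $c_j=(j!)^{-\nu}$, where $\nu>0$ is fixed.

**(S)** $m/n\to\rho\in(0,1)$ with $\rho\ne\frac12$; $c_0=c_1=1$, and $c_j=0$ for $j\ge2$.

Scheme (S) is sampling without replacement. The bootstrap draws $w$ with probability $\pi_w=\bar\pi/\prod w_i!$, where $\bar\pi=n!/n^n$, so that $\pi_w^\nu=\bar\pi^\nu\omega_w$ under (B). Let $\mathscr W$ be the set of resamples of positive weight, other than $\mathbf 1=(1,\dots,1)$. It has at most $4^n$ elements.

We allow the data to be recorded with finite precision $h=h(n)$, assumed zero or negligible. If $h>0$, then $Y_i$ denotes the observation rounded up, coordinatewise, to a multiple of $h$. The resampled means lie in $\mathbb L$, where $\mathbb L=\mathbb R^d$ if $h=0$ and $\mathbb L=(h/m)\mathbb Z^d$ otherwise. In the second case $\int dz$ means $(h/m)^d\sum_{z\in\mathbb L}$.

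Fix $A_0\ge2/\gamma$ and take $\delta\sim n^{-A_0}$, with $\delta$ a multiple of $h$ if $h>0$. Let $X_i$ be $Y_i$ rounded up to a multiple of $\delta$. Write $\bar X_w=m^{-1}\sum w_iX_i$ and
$$\mathscr F_n=\sigma(X_1,\dots,X_n,\bar Y).$$

Next we define the intensity. Put
$$\psi(u)=\log\sum_jc_je^{ju},\qquad K(\theta)=E\psi(\theta\cdot\tilde Y),\qquad L(y)=\inf_{\theta\in\mathbb R^{d+1}}\{K(\theta)-\rho\,\theta\cdot\tilde y\}.$$
Each moment of the distribution with probabilities $c_je^{ju-\psi(u)}$ is at most $Ce^{C|u|}$. Under (B), this is because consecutive probabilities have ratio at most $\frac12$ once $j\ge(2e^u)^{1/\nu}$. The same bound therefore holds for $\psi$ and each of its derivatives. Hence $K$ is finite and smooth, and its Hessian is positive definite. Let $\mathscr O$ be the open set of $y$ for which $\nabla K(\theta)=\rho\tilde y$ has a solution, $\theta(y)$ say.

Define $K_n(\theta)=\sum_i\psi(\theta\cdot\tilde X_i)$, let $\theta_n=\theta_n(y)$ solve $\nabla K_n(\theta)=m\tilde y$, and put
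$$q_n(y)=m^d\{\det 2\pi K_n''(\theta_n)\}^{-1/2},\qquad s_n(y)=q_n(y)\exp\{K_n(\theta_n)-m\theta_n\cdot\tilde y\}. \tag{2.1}$$
Let $\mathscr C\subset\mathscr O$ be compact. By the law of large numbers and strict convexity, these quantities exist throughout $\mathscr C$ with probability tending to 1, and uniformly there,
$$\theta_n(y)\to\theta(y),\qquad q_n(y)\asymp n^{(d-1)/2},\qquad n^{-1}\log s_n(y)\to L(y).$$
Strong convexity gives, uniformly for $y\in\mathscr C$ and bounded $\theta$,
$$\log s_n(y)=K_n(\theta)-m\theta\cdot\tilde y+O_P\{\log n+n^{-1}|\nabla K_n(\theta)-m\tilde y|^2\}. \tag{2.2}$$

Each $w\in\mathscr W$ is assigned a *window* $\chi_w:\mathbb L\to[0,1]$. We ask that the measure $\chi_w(z)\,dz$ equal $\omega_w$ times a common finite measure $\Pi_n$ on $\mathscr C\cap\mathbb L$, up to negligible errors of size and position. Precisely, for a nonrandom negligible $\varepsilon_n>0$,
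$$(1-\varepsilon_n)\,\omega_w\int\phi^-\,d\Pi_n\le\int\phi(z)\chi_w(z)\,dz\le(1+\varepsilon_n)\,\omega_w\int\phi^+\,d\Pi_n \tag{2.3}$$
for every $w$ and every $\phi\ge0$ that vanishes outside the ball of radius $1/n$ about $\bar X_w$. Here $\phi^-(y)$ and $\phi^+(y)$ are the infimum and supremum of $\phi$ over $\{z\in\mathbb L:|z-y|<\varepsilon_n\}$.

**Theorem 2.1.** *Assume* (1.1) *and either* (B) *or* (S). *Let the windows and $\Pi_n$ be $\mathscr F_n$-measurable and satisfy* (2.3) *with probability tending to* 1. *Put*
$$\Xi_n=\sum_{w\in\mathscr W}\chi_w(\bar Y_w),\qquad M_n=\int s_n\,d\Pi_n .$$
*Then*
$$\Xi_n=M_n\{1+o_P(1)\}+O_P(M_n^{1/2}). \tag{2.4}$$
*If the windows are indicator functions, then for each $j\ge0$,*
$$P(\Xi_n=j\mid\mathscr F_n)-e^{-M_n}M_n^j/j!\to0\quad\text{in probability}. \tag{2.5}$$

Under (B) with $\nu=1$ we have $\psi(u)=e^u$. Then $\bar\pi s_n$ is, up to the error in Stirling's formula, the saddlepoint density of Davison and Hinkley (1988). Taking $\chi_w=\omega_wI_{A_n}$ in (2.4), and noting that the resample $\mathbf 1$ has probability $\bar\pi$, gives the following result.

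**Corollary 2.1.** *Assume* (1.1) *and* (B), *with $\nu=1$ and $h=0$. Let $A_n\subset\mathscr C$ be $\mathscr F_n$-measurable Borel sets such that $\int_{A_n}s_n\to\infty$ in probability. Then*
$$P'(\bar Y^*\in A_n)=\{1+o_P(1)\}\int_{A_n}\bar\pi s_n .$$

The proof of Theorem 2.1 uses two kinds of randomness. For fixed data, a random choice of $w$ spreads $\bar Y_w$ evenly on every polynomial scale. For fixed resamples, the trailing digits of the data spread the means evenly on all scales below some polynomial one. The two ranges overlap. The first property is Lemma A.1 in the Appendix, and the second is Lemma 2.1 below.

We begin by simplifying the law of the trailing digits. Let $P^\circ$ be the law of the data when $f$ is replaced by its histogram on the grid of mesh $\delta$. By (1.1), the two densities differ by $O(\delta^\gamma)$ in $L^1$. Thus $P$ and $P^\circ$ differ by $O(n\delta^\gamma)=o(1)$ in total variation, and so, in mean, do the corresponding conditional laws given $\mathscr F_n$. We may therefore work under $P^\circ$. There the $X_i$ keep their distribution, while the differences $Y_i-X_i$ are independent of them and of each other, and are uniform on $(-\delta,0]^d$ or on its points in $h\mathbb Z^d$.

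Choose $R$ with $P(|Y|\le R-1)>0$, and let $\mathscr I=\{i:|X_i|\le R\}$. On events determined by the $X_i$, with probability tending to 1, the following hold uniformly:
$$\begin{gathered}n^{-1}K_n\to K\text{ on compact sets, together with two derivatives};\\ \sum_ie^{C|X_i|}=O(n)\text{ for each }C;\qquad \sum_{i\in\mathscr I}(\zeta\cdot\tilde X_i)^2\ge cn|\zeta|^2\text{ for all }\zeta.\end{gathered} \tag{2.6}$$
In particular $\mathscr I$ has at least $cn$ elements. Let $\Omega_n\in\mathscr F_n$ be the event that (2.6) holds and that, in addition,

- the conditional density of $\sum Y_i$ given the $X_i$ is at least $1/n$ at the observed value;
- $P^\circ(\mathscr E_n^c\mid\mathscr F_n)\le e^{-cn}$, where $\mathscr E_n$ is the event in Lemma A.1.

The first requirement fails with probability $O(1/n)$, since that density is supported on a set of volume $O\{(n\delta)^d\}$. The second fails with probability $o(1)$ if $c$ is small, by Markov's inequality. Hence $P^\circ(\Omega_n)\to1$. Estimates below are uniform on $\Omega_n$.

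For $y\in\mathscr C$, let $Q_y$ be the law of independent integers $W_1,\dots,W_n$ with
$$Q_y(W_i=j)=c_je^{ju_i-\psi(u_i)},\qquad u_i=\theta_n(y)\cdot\tilde X_i .$$
Directly from (2.1),
$$\omega_w=Q_y(w)\,\frac{s_n(y)}{q_n(y)}\,\exp\{O(n|\bar X_w-y|)\},\qquad w\in\mathscr W. \tag{2.7}$$

Regard $\mathbf w=(w^1,\dots,w^k)\in\mathscr W^k$ as a $k\times n$ matrix. Call it *free* if $\mathbf 1,w^1,\dots,w^k$ are linearly independent. Call it *rich* if every vector in $\{0,1,2,3\}^k$ under (B), or in $\{0,1\}^k$ under (S), occurs at least twice as a column. Rich tuples are free. The $u_i$ are bounded for $i\in\mathscr I$, so each of these values has probability bounded away from zero at each such index. Consequently,
$$\max_wQ_y(w)\le e^{-cn},\qquad (Q_{y_1}\times\dots\times Q_{y_k})(\text{not rich})\le e^{-cn}. \tag{2.8}$$

**Lemma 2.1.** *Fix $k$. On $\Omega_n$, for large $n$, the following hold.*

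(i) *If $\mathbf w$ is free, then under $P^\circ$ the vector $(\bar Y_{w^1},\dots,\bar Y_{w^k})$ has a conditional density $p_{\mathbf w}\le n^C$ given $\mathscr F_n$. It vanishes unless $|z_j-\bar X_{w^j}|\le d^{1/2}\delta$ for every $j$.*

(ii) *If $\mathbf w$ is rich, then $p_{\mathbf w}$ has Lipschitz constant at most $n^C$.*

(iii) *If $\mathbf w$ is rich, then the only elements of $\mathscr W$ in the span of $\mathbf 1,w^1,\dots,w^k$ are $w^1,\dots,w^k$.*

**Proof.** Condition on the $X_i$, and consider the $k+1$ sums $\sum_iY_i$ and $\sum_iw_i^jY_i$. If $\mathbf w$ is free, some $k+1$ columns of their coefficient matrix form a nonsingular integer matrix. It is injective, and its determinant is at least 1 in modulus. Conditioning on the other observations shows that the joint density of the sums is at most $\delta^{-d(k+1)}$, whether or not $h=0$.

If $\mathbf w$ is rich, the coefficient matrix contains each of the columns $(1,0),(1,e_1),\dots,(1,e_k)$ twice. These columns form a unimodular matrix. The sum of two of our uniform vectors has a product of triangular densities. So the contribution of the selected columns has a density with Lipschitz constant $O(\delta^{-d(k+1)-1})$. Adding the independent remainder preserves this bound.

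Rescaling sums to means, and dividing by the density of $\sum Y_i$, costs only a power of $n$. The support statement holds because $|\bar Y_w-\bar X_w|\le d^{1/2}\delta$. This proves (i) and (ii).

For (iii), let $v=\lambda_0\mathbf 1+\sum\lambda_jw^j\in\mathscr W$. The columns $0$ and $e_j$ show that all the coefficients are integers and that $\lambda_0\ge0$.

Under (B), summing coordinates gives $\lambda_0+\sum\lambda_j=1$. A column with 3 in position $j$ and 1 elsewhere gives $1+2\lambda_j\ge0$, so $\lambda_j\ge0$. Exactly one coefficient is therefore nonzero. Since $v\ne\mathbf 1$, we have $v=w^j$ for some $j$.

Under (S), the affine function $\lambda_0+\sum\lambda_jx_j$ maps $\{0,1\}^k$ into $\{0,1\}$, so $\sum_{j\ge1}|\lambda_j|\le1$. Thus $v$ is $0$, $\mathbf 1$, $w^j$ or $\mathbf 1-w^j$. As $m\notin\{0,n,n/2\}$, only $w^j$ has sum $m$. □

**Lemma 2.2.** *For fixed $k$, uniformly on $\Omega_n$ and over windows satisfying* (2.3) *with given $\varepsilon_n$ and $\mathscr C$,*
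$$E^\circ\Big\{\sum_{w^1,\dots,w^k\ \mathrm{distinct}}\ \prod_j\chi_{w^j}(\bar Y_{w^j})\Bigm|\mathscr F_n\Big\}=M_n^k+o(M_n+\dots+M_n^k). \tag{2.9}$$
*If only the second inequality in* (2.3) *holds, we still have $E^\circ(\Xi_n\mid\mathscr F_n)\le2M_n$ for large $n$, with the same uniformity.*

**Proof.** Let $\mathbf y=(y_1,\dots,y_k)\in(\mathscr C\cap\mathbb L)^k$ and $Q=Q_{y_1}\times\dots\times Q_{y_k}$. We first show that, uniformly in $\mathbf y$,
$$\sum_{\mathbf w\ \mathrm{rich}}Q(\mathbf w)p_{\mathbf w}(\mathbf y)=\{1+o(1)\}\prod_jq_n(y_j). \tag{2.10}$$
Take the kernel $G_\varepsilon$ of Lemma A.1, with $\varepsilon=n^{-A}$ and $A\ge2$ larger than the constant $C$ in Lemma 2.1. For rich $\mathbf w$,
$$E^\circ\Big\{\prod_jG_\varepsilon(\bar Y_{w^j}-y_j)\Bigm|\mathscr F_n\Big\}=\{1+o(1)\}\{p_{\mathbf w}(\mathbf y)+O(n^C\varepsilon)\}.$$
The factor $1+o(1)$ allows for Riemann sums when $h>0$. Multiply by $Q(\mathbf w)$ and sum. By (2.8), the sum on the left may be extended to all $k$-tuples of resamples, with error $O(\varepsilon^{-dk}e^{-cn})$. It then factorises inside the expectation. By Lemma A.1 the product is $\{1+o(1)\}\prod q_n(y_j)$ on $\mathscr E_n$, and the complement of $\mathscr E_n$ contributes $O(\varepsilon^{-dk}e^{-cn})$. Since $q_n\ge c$ and $n^C\varepsilon\to0$, (2.10) follows.

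Now apply (2.3) in one variable at a time. Up to factors $(1\pm\varepsilon_n)^k$, the term of (2.9) indexed by a free $\mathbf w$ lies between the two numbers
$$\Big(\prod_j\omega_{w^j}\Big)\int p_{\mathbf w}^\pm\,d\Pi_n^k ,$$
where infima and suprema are taken in all $k$ variables. Wherever $p^\pm_{\mathbf w}(\mathbf y)\ne0$ we have $|\bar X_{w^j}-y_j|=O(\delta)=o(1/n)$. There (2.7) gives
$$\prod_j\omega_{w^j}=\{1+o(1)\}\,Q(\mathbf w)\prod_j\frac{s_n(y_j)}{q_n(y_j)} .$$
For rich tuples, $p^\pm_{\mathbf w}=p_{\mathbf w}+O(n^C\varepsilon_n)$. By (2.10), their total contribution is $\{1+o(1)\}M_n^k$. By Lemma 2.1(i) and (2.8), the tuples that are free but not rich contribute at most
$$n^Ce^{-cn}M_n^k. \tag{2.11}$$

Finally, suppose that $w^1,\dots,w^k$ are distinct but not free. Each single element of $\mathscr W$ is free, so a maximal free subfamily has size $r$ with $1\le r<k$. By Lemma 2.1(iii), it is not rich. The other vectors lie in a subspace of dimension $r+1$ determined by the subfamily. That subspace contains at most $(m+1)^{r+1}$ resamples, since its elements are determined by some $r+1$ coordinates. Bound the windows of these other vectors by 1, and use (2.11) with $r$ in place of $k$. The total is at most $n^Ce^{-cn}\sum_{1\le r<k}M_n^r$.

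This proves (2.9). The upper bounds used only the second inequality in (2.3). □

**Proof of Theorem 2.1.** Since $\chi_w^2\le\chi_w$, the cases $k=1,2$ of (2.9) give
$$E^\circ\{(\Xi_n-M_n)^2\mid\mathscr F_n\}\le o(M_n^2)+2M_n$$
on $\Omega_n$, which implies (2.4).

For (2.5), take any sequence of conditioning values in $\Omega_n$, and a subsequence along which $M_n\to M\in[0,\infty]$. If $M<\infty$, the factorial moments of $\Xi_n$ tend to $M^k$, so $\Xi_n$ is asymptotically Poisson with mean $M$. If $M=\infty$, both terms in (2.5) tend to zero, the first by Chebyshev's inequality. □

## 3. Limiting distribution of bootstrap $L^p$ error

In this section we use scheme (B) with $h=0$. When $g(EY)$ is estimated by $g(\bar Y)$, the bootstrap estimate of mean $L^p$ error is
$$\hat\mu_p=E'|g(\bar Y^*)-g(\bar Y)|^p=\sum_{w\in\mathscr W}\pi_w|g(\bar Y_w)-g(\bar Y)|^p. \tag{3.1}$$

Under (B), $\mathscr O$ is the interior of the convex hull of the support of $Y$, and $L=-\infty$ outside $\mathscr O$. To see this, note that $\psi$ is nonnegative, superlinear at $+\infty$ and zero at $-\infty$. Suppose that $y$ is interior and $\theta\neq0$. Then either $P(\theta\cdot\tilde Y>0)>0$ or $\theta\cdot\tilde y<0$. So $K(\theta)-\theta\cdot\tilde y$ tends to infinity along every ray, and its infimum is attained. If $y$ is not interior, there is a $v$ with $v\cdot(Y-y)<0$ almost surely. Taking $\theta\cdot\tilde z=a+t\,v\cdot(z-y)$ and letting $t\to\infty$ gives $L(y)\le-a$ for every $a$.

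Also, $L$ is upper semicontinuous, and the choices $\theta=(0,\pm e_j)$ show that $L(y)\to-\infty$ as $|y|\to\infty$.

We impose the following condition on $g$.

**(G)** We have $g=g_1/g_2$, where $g_1$ and $g_2$ have two continuous derivatives on $\mathbb R^d$ and $g_2(EY)\ne0$. The set $\mathscr S=\{g_2=0\}$ meets $\mathscr O$, and $\nabla g_2\ne0$ on $\mathscr S\cap\mathscr O$. For each $\alpha\in(0,1)$, the integral $\int_{|y|\le x}|g|^\alpha$ grows at most polynomially in $x$.

For given $\nu$, the function $L$ attains its maximum over $\mathscr S$, denoted by $L_\nu^*$, on a compact subset of $\mathscr S\cap\mathscr O$. We call the maximisers *dominating points*. The pole is *nondegenerate* if $g_1$ vanishes at none of them.

In that case, let $\mathscr S_0\subset\mathscr S\cap\mathscr O$ be a compact neighbourhood in $\mathscr S$ of the dominating points, on which $g_1\ne0$. With $dS$ denoting surface measure (counting measure if $d=1$), put
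$$\beta=\frac{|g_1|}{|\nabla g_2|},\qquad D_n=D_n(\nu)=2\bar\pi^\nu\int_{\mathscr S_0}s_n\beta\,dS .$$
Then $n^{-1}\log D_n\to L^*_\nu-\nu$ in probability. Let $\sigma^2=\operatorname{var}\{\nabla g(EY)\cdot Y\}$.

Finally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put $Z=\sum_j\Gamma_j^{-p}$. This variable is positive stable, with
$$Ee^{-tZ}=\exp\{-\Gamma(1-1/p)\,t^{1/p}\}.$$
When $p=2$ it has the distribution of $\pi/(2N^2)$.

**Theorem 3.1.** *Let $p>1$ and $\nu=1/p$. Assume* (1.1) *and* (G), *and that the pole is nondegenerate. Then*
$$\hat\mu_p=n^{-p/2}\{\sigma^pE|N|^p+o_P(1)\}+D_n^pZ_n, \tag{3.2}$$
*where the conditional law of $Z_n$ given $\mathscr F_n$ converges weakly, in probability, to the law of $Z$.*

*Put $\Lambda=pL_\nu^*-1$. If there is only one dominating point $y_0$, then*
$$n^{-1/2}(\log D_n^p-n\Lambda)\to\tau N \tag{3.3}$$
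*in distribution, where $\tau^2=p^2\operatorname{var}\psi\{\theta(y_0)\cdot\tilde Y\}>0$.*

The last term in (3.2) thus has a nonrandom exponential rate, a lognormal factor that depends on the leading digits of the data, and a stable factor that depends on the trailing digits.

**Corollary 3.1.** *Assume the conditions of Theorem* 3.1.

(i) *If $\Lambda>0$, the $k$ largest terms of* (3.1), *divided by $\hat\mu_p$, converge jointly in distribution to $(\Gamma_1^{-p},\dots,\Gamma_k^{-p})/Z$.*

(ii) *Let $\hat\mu_p^\dagger$ be computed from a second sample, drawn independently from the conditional law of the data given $\mathscr F_n$. If $\Lambda>0$, then $\hat\mu_p/\hat\mu_p^\dagger$ converges in distribution to the ratio of two independent copies of $Z$. For $p=2$, its square root converges to the modulus of a standard Cauchy variable.*

(iii) *Suppose that $\sigma>0$ and that the dominating point is unique. Then $n^{p/2}\hat\mu_p/(\sigma^pE|N|^p)$ converges in distribution on $[0,\infty]$. The limit is* 1 *if $\Lambda<0$, is $\infty$ if $\Lambda>0$, and takes each of these values with probability $\frac12$ if $\Lambda=0$.*

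In practice (3.1) is replaced by an average, $\hat\mu_{p,B}$ say, over $B$ independent resamples. The same stable law appears, now scaled by the ordinary saddlepoint density. When $\nu=1$, the function $1-L$ is Cramér's rate function for $Y$. Let $I_0=1-L_1^*>0$ be its minimum on $\mathscr S$.

**Theorem 3.2.** *Let $p>1$ and $\nu=1$. Assume* (1.1) *and* (G), *and that the pole is nondegenerate. Let $B$ be $\mathscr F_n$-measurable, with $I_0+\eta_0\le n^{-1}\log B\le1-\eta_0$ for some $\eta_0>0$. Then*
$$\hat\mu_{p,B}=n^{-p/2}\{\sigma^pE|N|^p+o_P(1)\}+B^{p-1}D_n(1)^pZ_n,$$
*where $Z_n$ has the same conditional limit as in Theorem* 3.1.

For example, if $p=2$ and $\sigma>0$, then in this range
$$n\hat\mu_{2,B}/\sigma^2=1+o_P(1)+(B/B_n)Z_n,\qquad B_n=\sigma^2/\{nD_n(1)^2\}.$$
The number $B_n$ can be computed from the data without resampling.

**Proof of Theorem 3.1.** We split (3.1) according to whether $|g(\bar Y_w)|\le e^{\sqrt n}$, and define $D_n^pZ_n$ to be the part where this inequality fails.

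*Step 1: the truncated part.* Let $g$ be smooth on a closed ball of radius $\eta$ about $EY$. By Chernoff's bound and the law of large numbers, $P'(|\bar Y^*-EY|>\eta)\le e^{-cn}$ with probability tending to 1. Resamples outside the ball therefore contribute $O_P(e^{p\sqrt n-cn})$ to the truncated part.

Inside the ball, the bootstrap central limit theorem [Bickel and Freedman (1981)] and the delta method apply. By Rosenthal's inequality, every conditional moment of $n^{1/2}|\bar Y^*-\bar Y|$ is $O_P(1)$, which gives uniform integrability. This yields the first term of (3.2).

In the remaining part we may replace $|g(\bar Y_w)-g(\bar Y)|^p$ by $|g(\bar Y_w)|^p$, at the cost of a factor $1+o_P(1)$. We now work under $P^\circ$, conditionally on $\mathscr F_n$ and on $\Omega_n$. Put
$$V_w=\pi_w|g(\bar Y_w)|^pD_n^{-p}\,I\{|g(\bar Y_w)|>e^{\sqrt n}\}.$$

*Step 2: resamples near the dominating points.* Let $\mathscr T$ be the tube of points $y+r\mathbf n(y)$, where $y\in\mathscr S_0$, $|r|\le r_0$ and $\mathbf n=\nabla g_2/|\nabla g_2|$. For small $r_0$ this representation is unique, the volume element is $\{1+O(r)\}\,dr\,dS$, and
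$$|g\{y+r\mathbf n(y)\}|=\{1+O(r)\}\,\beta(y)/|r|. \tag{3.4}$$

Let $\ell$ be the measure on $(0,\infty]$ with $\ell(u,\infty]=u^{-1/p}$. Let $J$ be a finite union of intervals bounded away from zero. Define $\chi_w$ to be the indicator of
$$\{z\in\mathscr T:\ |g(z)|>e^{\sqrt n},\ \pi_w|g(z)|^pD_n^{-p}\in J\}.$$
We claim that (2.3) holds with $\varepsilon_n=O(e^{-\sqrt n})$ and
$$d\Pi_n=2\bar\pi^\nu D_n^{-1}\ell(J)\,\beta\,dS\quad\text{on }\mathscr S_0,$$
so that $M_n=\ell(J)$.

If $\bar X_w$ is more than $2/n$ from $\mathscr S_0$, all three terms in (2.3) vanish. Otherwise (2.7) and (2.8) give $\omega_w\le\exp\{n(L^*_\nu-c)+o(n)\}$, whence $\pi_w^\nu/D_n\le e^{-cn+o(n)}$. The restriction $|g|>e^{\sqrt n}$ is then redundant for large $n$. By (3.4), the window meets the normal through $y$ in a set of length
$$\{1+O(e^{-\sqrt n})\}\,2\beta(y)\,\pi_w^\nu D_n^{-1}\ell(J),$$
lying within $O(e^{-\sqrt n})$ of $y$. This proves the claim.

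By Lemma 2.2, the number of $w$ with $\bar Y_w\in\mathscr T$ and $V_w\in J$ has mean tending to $\ell(J)$, and equals zero with probability tending to $e^{-\ell(J)}$. By Kallenberg's theorem [Resnick (1987), Proposition 3.22], these two properties, for all such $J$, imply that the points $V_w$ converge to the Poisson process with intensity $\ell$. Its points are the $\Gamma_j^{-p}$.

For $J=(u,\infty]$, the second inequality in (2.3) holds for all $u>0$ at once, with one choice of $\varepsilon_n$. Indeed, the window is $\mathscr T\cap\{|g|>t\}$ with $t=\max\{e^{\sqrt n},D_n(u/\pi_w)^\nu\}$, and (3.4) applies. The last part of Lemma 2.2 therefore gives
$$E^\circ\Big\{\sum_wV_w\,I(V_w\le u,\ \bar Y_w\in\mathscr T)\Bigm|\mathscr F_n\Big\}\le\int_0^u2v^{-1/p}\,dv. \tag{3.5}$$
The right side tends to zero with $u$, because $p>1$. Hence the sum of the $V_w$ over the tube converges in distribution to $Z$, jointly with its largest terms.

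*Step 3: the other resamples.* At every point of $\mathscr S$ outside the interior of $\mathscr T$ we have $L<L^*_\nu$. By compactness, for some $\eta>0$ there are finitely many open sets of the form
$$\mathscr H=\{y:K(\theta)-\theta\cdot\tilde y<L_\nu^*-\eta\}$$
that cover all such points, together with the exterior of a large cube. For the exterior, take $\theta=(0,\pm e_j)$. The complement of these sets and of the interior of $\mathscr T$ is compact and misses $\mathscr S$. So $g$ is bounded there, and it suffices to treat a single $\mathscr H$.

Let $\mathscr W'$ consist of those $w$ for which $\bar X_w$ is within $d^{1/2}\delta$ of $\mathscr H$. Since $\sum_w\omega_w\exp\{n\theta\cdot(1,\bar X_w)\}\le e^{K_n(\theta)}$,
$$\sum_{w\in\mathscr W'}\pi_w^\nu\le\bar\pi^\nu e^{n(L^*_\nu-\eta)+o(n)}=D_ne^{-n\eta+o(n)}. \tag{3.6}$$
Fix $0<\alpha<1$. By (2.6), all resampled means are $O(\log n)$. Lemma 2.1(i) and (G) then give
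$$E^\circ\{|g(\bar Y_w)|^\alpha\mid\mathscr F_n\}\le n^C. \tag{3.7}$$
Subadditivity of $x^{\alpha/p}$, followed by Hölder's inequality and (3.6), yields
$$E^\circ\Big[\Big\{\sum_wV_wI(\bar Y_w\in\mathscr H)\Big\}^{\alpha/p}\Bigm|\mathscr F_n\Big]\le n^C\sum_{w\in\mathscr W'}(\pi_w^\nu/D_n)^\alpha\le4^{n(1-\alpha)}e^{-n\alpha\eta+o(n)}.$$
This tends to zero if $\alpha$ is close enough to 1. The proof of (3.2) is complete.

*Step 4: fluctuations of $D_n$.* Return to $P$. Uniformly on compact sets, $\nabla K_n-n\nabla K=O_P(n^{1/2})$. Indeed, rounding contributes $O_P(n\delta)$, and the unrounded summands form a Donsker class because they are Lipschitz in $\theta$ with a square integrable constant [van der Vaart (1998), Example 19.7]. By (2.2), uniformly on $\mathscr S_0$,
$$\log s_n(y)=nL(y)+(K_n-nK)\{\theta(y_0)\}+O_P(n^{1/2}|y-y_0|+\log n).$$
For a lower bound on $D_n$, integrate over the points within $1/n$ of $y_0$. For an upper bound, use $L\le L_\nu^*$ in an arbitrarily small fixed neighbourhood of $y_0$, and $L\le L^*_\nu-c$ outside it. Together these give
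$$\log D_n^p=n\Lambda+p\,(K_n-nK)\{\theta(y_0)\}+o_P(n^{1/2}),$$
and (3.3) follows from the central limit theorem. If $\theta(y_0)\cdot\tilde Y$ were constant, the saddlepoint equation would give $y_0=EY$, contrary to (G). Since $\psi$ is strictly increasing, $\tau>0$. □

**Proof of Corollary 3.1.** When $\Lambda>0$, the first term in (3.2) is $o_P(D_n^p)$. Part (i) then follows from Steps 2 and 3. In (ii) the samples share $D_n$, and their factors $Z_n$ are conditionally independent. When $p=2$, the square root of the limit is distributed as the modulus of a ratio of independent standard normal variables. Part (iii) follows from (3.2) and (3.3), because $\log Z_n=O_P(1)$. □

**Proof of Theorem 3.2.** Apply Step 1 with exponents $p$ and $2p$. Given the data, the truncated part of $\hat\mu_{p,B}$ has the required mean and has variance $O_P(n^{-p}/B)$. For the remaining part, we must find the limit of the sum of
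$$V^*=\{|g(\bar Y^*)|/(BD_n)\}^p\,I\{|g(\bar Y^*)|>e^{\sqrt n}\}$$
over the $B$ draws.

Let $A$ be the set of values of $\bar Y^*$ in $\mathscr T$ for which $V^*\in J$, and take $\chi_w=B\pi_wI_A$. These windows are bounded by $B\bar\pi=o(1)$. Also $BD_n\ge e^{n\eta_0/2}$ for large $n$. So (3.4) again gives (2.3), with $M_n=\ell(J)$. Lemma 2.2 for $k=1,2$, together with $\chi_w^2\le B\bar\pi\chi_w$, shows that
$$BP'(\bar Y^*\in A)=\Xi_n+o(1)\to\ell(J)$$
in conditional mean square. Given the data, the number of draws in $A$ is binomial. Its mean and its probability of vanishing therefore have the same limits as in Step 2. The bound (3.5) follows as before, and so the sum over the tube converges to $Z$.

For each set $\mathscr H$ in Step 3, (3.6) and (3.7) bound the conditional moment of order $\alpha/p$ of the corresponding sum by
$$(BD_n)^{1-\alpha}e^{-n\eta+o(n)}\le e^{n(1-\alpha-\eta)+o(n)}.$$
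This tends to zero for $\alpha$ near 1. □

## 4. Two examples

**4.1. A ratio of normal means.** Let $Y=(U,V)$ be nondegenerate bivariate normal with $EU\ne0$, and let $g(u,v)=v/u$. The peak of a parabola fitted to replicated normal responses at three fixed design points is an estimator of this form. Its actual $L^p$ error is infinite for all $p\ge1$ and all $n$. Assume that the intercept $v_0$ in the regression of $V$ on $U$ is nonzero.

Conditions (1.1) and (G) hold, with $\mathscr S=\{u=0\}$. Let $(\theta_0,\theta_1)$ minimise $E\psi(\theta_0+\theta_1U)-\theta_0$, and write $\psi'$ for $\psi'(\theta_0+\theta_1U)$. Then $E\psi'=1$ and $E(\psi'U)=0$, so $E(\psi'V)=v_0$. Thus the saddlepoint at $(0,v_0)$ is $(\theta_0,\theta_1,0)$. This same choice of $\theta$ shows that $L(0,v)\le L(0,v_0)$ for all $v$. Since $L$ is strictly concave, $(0,v_0)$ is the only dominating point, and the pole is nondegenerate for every $\nu$.

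The exponent $\Lambda$ depends only on $p$ and $t=|EU|/(\operatorname{var}U)^{1/2}$. It equals $pL_N(t)-1$, where $L_N$ is the function $L$ for a standard normal variable. As $L_N$ is even and strictly concave, $\Lambda$ is continuous and strictly decreasing in $t$. Moreover,
$$p-1-\tfrac12pt^2\le\Lambda\le(p-1)\log4-\tfrac12t^2. \tag{4.1}$$

To prove (4.1), take $U=t+N$ and $\lambda=\exp(t^2/2-tU)$. Then $E\lambda=1$, $E(\lambda U)=0$ and $E(\lambda\log\lambda)=t^2/2$. Since $\nu\le1$,
$$\psi(u)\ge e^u\ge\lambda u+\lambda-\lambda\log\lambda .$$
Taking expectations at $u=\theta_0+\theta_1U$ gives $L_\nu^*\ge1-t^2/2$, which is the lower bound. For the upper bound, take $u=\nu\log\lambda-(1-\nu)\log2$, an affine function of $U$. Hölder's inequality gives $\psi(u)\le\nu\lambda+(1-\nu)\log2$, whence $L^*_\nu\le\nu(1-t^2/2)+(1-\nu)\log4$.

For $p=2$, it follows that $\Lambda$ has a unique zero $t_2\in[1,1.67]$. Whenever $t<t_2$,
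$$\hat\mu_2^{1/2}/D_n\to(\pi/2)^{1/2}/|N|$$
in distribution, and the Cauchy law of Corollary 3.1(ii) applies. At $t=t_2$, the bootstrap returns the normal-theory value with probability tending to exactly $\frac12$. For the Monte Carlo version, $I_0=t^2/2$ and $B_n=\exp\{nt^2+o_P(n)\}$. This lies within the range of Theorem 3.2 when $t<1$.

**4.2. Constrained integer partitioning.** Let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,H\}$, and put $\kappa_n=n^{-1}\log_2H$. Fix $0<b<\sqrt2-1$, and consider subsets of a prescribed size $m=\frac12(1+b)n+O(1)$. The *discrepancy* of a subset is the absolute difference between its sum and that of its complement. The partition is *perfect* if the discrepancy is at most 1.

By Theorem A of Borgs, Chayes, Mertens and Pittel (2004), the equations
$$\int_0^1x\tanh(\zeta x+\eta)\,dx=0,\qquad\int_0^1\tanh(\zeta x+\eta)\,dx=-b$$
have a unique solution $(\zeta,\eta)$. With $Y$ uniform on $(0,1)$, define
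$$\kappa_c\log2=b\eta+E\log\{2\cosh(\zeta Y+\eta)\},\qquad\tau_b^2=\operatorname{var}\log\cosh(\zeta Y+\eta).$$
Since $b>0$ forces $\zeta\ne0$, we have $\tau_b>0$.

Those authors proved that, with probability tending to 1, there is no perfect partition above $\kappa_c$, and there are many below a smaller value $\kappa_-$. They left the interval $(\kappa_-,\kappa_c)$ open. They also conjectured the exponential order of the smallest discrepancy above $\kappa_c$, asked whether the optimum is unique there, and predicted a transition window of width at least $n^{-1/2}$.

**Theorem 4.1.** *Let $0<b<\sqrt2-1$.*

(i) *If $\kappa_n\to\kappa\in(0,\kappa_c)$, the number of perfect partitions is $2^{\,n(\kappa_c-\kappa_n)+O_P(\sqrt n)}$. In particular, one exists with probability tending to* 1.

(ii) *If $n^{1/2}(\kappa_n-\kappa_c)\to x\in\mathbb R$, the probability that a perfect partition exists tends to $P(\tau_bN>x\log2)$.*

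(iii) *If $\kappa_n\to\kappa\in(\kappa_c,\infty)$, the optimal partition is unique with probability tending to* 1. *The discrepancies, divided by the random scale $\Delta_n$ defined below, converge to a unit Poisson process on $[0,\infty)$. This scale satisfies $\log_2\Delta_n=n(\kappa_n-\kappa_c)+O_P(\sqrt n)$.*

**Proof.** Use scheme (S) with $\rho=(1+b)/2$, the uniform density, $h=1/H$ and $Y_i=a_i/H$. The discrepancy of $w$ is $2mH|\bar Y_w-y_n|$, where $y_n=n\bar Y/(2m)$. This point is $\mathscr F_n$-measurable and converges in probability to $y_0=1/(4\rho)$.

Here $\psi(u)=u/2+\log\{2\cosh(u/2)\}$. The two integral equations say that $\theta=-2(\eta,\zeta)$ solves $\nabla K(\theta)=\rho\tilde y_0$. Hence $y_0\in\mathscr O$ and $L(y_0)=\kappa_c\log2$. This number is positive, being the mean of the Bernoulli entropy $\psi(u)-u\psi'(u)$ at $u=\theta\cdot\tilde Y$. Thus $h$ is negligible in all three cases.

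Put $\Delta_n=mH/s_n(y_n)$. Since $\nabla K_n(\theta)-m\tilde y_n=O_P(n^{1/2})$, formula (2.2) gives
$$\log s_n(y_n)=nb\eta+\sum_i\log\{2\cosh(\zeta Y_i+\eta)\}+O_P(\log n).$$
Therefore
$$\log\Delta_n=n(\kappa_n-\kappa_c)\log2-n^{1/2}\tau_bN_n, \tag{4.2}$$
where $N_n\to N$ in distribution.

Let $A\subset\mathbb L$ be $\mathscr F_n$-measurable and lie within $o(1/n)$ of $y_n$. The windows $\chi_w=I_A$ satisfy (2.3), with $\Pi_n$ giving mass $1/(mH)$ to each point of $A$. On $A$ we have $s_n\sim s_n(y_n)$, and so
$$M_n\sim(\#A)/\Delta_n .$$

Perfect partitions correspond to a set $A$ of one or two points, according as $\sum a_i$ is even or odd. Part (i) now follows from (2.4) and (4.2). In case (ii), (4.2) shows that $n^{-1/2}\log M_n\to\tau_bN-x\log2$ in distribution. By (2.5), the probability of no perfect partition is $Ee^{-M_n}+o(1)$, which proves (ii).

In case (iii), let $J\subset[0,\infty)$ be a finite union of bounded intervals, and take
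$$A=\{z\in\mathbb L:2mH|z-y_n|/\Delta_n\in J\}.$$
This set lies within $O\{1/s_n(y_n)\}$ of $y_n$, an exponentially small distance. It has $|J|\Delta_n+O(1)$ points. Since $\Delta_n\to\infty$, we have $M_n\to|J|$. Lemma 2.2 and Kallenberg's theorem give the Poisson limit. Its first two points are almost surely distinct, so the optimum is unique with probability tending to 1. □

## Appendix

It remains to prove the local limit theorem used in Section 2. Let $G$ be an infinitely differentiable, compactly supported probability density on $\mathbb R^d$, with Fourier transform $\hat G$. Put $G_\varepsilon(z)=\varepsilon^{-d}G(z/\varepsilon)$.

**Lemma A.1.** *Assume* (1.1) *and either* (B) *or* (S). *There are events $\mathscr E_n$, with $P^\circ(\mathscr E_n^c)\le e^{-cn}$ for large $n$, that have the following property. Let $\varepsilon=n^{-A}$, where $A\ge2$ is fixed. Then, uniformly over $y\in\mathscr C$ and over samples in $\mathscr E_n$ that satisfy* (2.6),
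$$\sum_{w:\ \sum w_i=m}Q_y(w)\,G_\varepsilon(\bar Y_w-y)=\{1+o(1)\}\,q_n(y). \tag{A.1}$$

**Proof.** Write $\zeta=(\vartheta,\xi)\in[-\pi,\pi]\times\mathbb R^d$. Let $\varphi(\zeta)$ be the characteristic function of $\sum W_i\tilde Y_i-m\tilde y$ under $Q_y$, with the data held fixed. By Fourier inversion, the left side of (A.1) equals
$$\frac{m^d}{(2\pi)^{d+1}}\int\varphi(\zeta)\,\hat G(m\varepsilon\xi)\,d\zeta. \tag{A.2}$$
Any integer-valued $W$ satisfies $|Ee^{ixW}|^2\le1-2P(W=0)P(W=1)(1-\cos x)$. It follows that
$$|\varphi(\zeta)|\le e^{-cF_n(\zeta)},\qquad F_n(\zeta)=\sum_{i\in\mathscr I}\{1-\cos(\zeta\cdot\tilde Y_i)\}. \tag{A.3}$$
Put $\eta_1=1/(R+2)$ and $\xi_n=\min(e^{\sqrt n},h^{-1/2})$, so that $1/\xi_n$ is negligible. We divide the range of integration into three parts.

*The range $|\zeta|\le\eta_1$.* Here (2.6) and (A.3) give $|\varphi(\zeta)|\le e^{-cn|\zeta|^2}$. The vector $\sum W_i\tilde Y_i-m\tilde y$ has mean $O(n\delta)=o(1)$ and covariance matrix $K_n''(\theta_n)+O(n\delta)$. The third absolute moments of its summands add to $O(n)$, by (2.6) and the moment bound in Section 2. Lyapunov's expansion therefore gives
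$$\varphi(n^{-1/2}v)=\exp\{-v^{\mathsf T}K_n''(\theta_n)v/(2n)\}+o(1),$$
uniformly for bounded $v$. Also, $\hat G(m\varepsilon\xi)\to1$ uniformly in this range. By dominated convergence, its contribution to (A.2) is $\{1+o(1)\}q_n(y)$.

*The range $|\zeta|\ge\eta_1$, $|\xi|\le\xi_n$.* Consider, under the original density $f$, the function
$$e(\zeta)=E\big[I(|Y|\le R-1)\{1-\cos(\zeta\cdot\tilde Y)\}\big].$$
It is continuous. It is positive for $\zeta\ne0$ with $|\vartheta|\le\pi$, because $Y$ has a density. By the Riemann–Lebesgue lemma, it tends to $P(|Y|\le R-1)>0$ as $|\xi|\to\infty$, uniformly in $\vartheta$. Hence $e(\zeta)\ge4c_0$ for some $c_0>0$, whenever $|\zeta|\ge\eta_1$.

Passing to the histogram density and rounding to precision $h$ gives, for large $n$,
$$n^{-1}E^\circ F_n(\zeta)\ge e(\zeta)-O(\delta^\gamma+h\xi_n)\ge3c_0 .$$
Let $\mathscr E_n$ be the event that $F_n\ge c_0n$ throughout the present range. The function $F_n/n$ has a bounded Lipschitz constant, so it suffices that $F_n\ge2c_0n$ on a grid of $e^{O(\sqrt n)}$ points. Hoeffding's inequality then gives $P^\circ(\mathscr E_n^c)\le e^{-cn}$. On $\mathscr E_n$, (A.3) bounds the contribution of this range by $e^{-cn+O(\sqrt n)}$.

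*The range $|\xi|>\xi_n$.* Use $|\varphi|\le1$ and $|\hat G(x)|\le C|x|^{-d-1}$. The contribution is $O(n^C/\xi_n)$, which is negligible.

Since $q_n\ge c$, the three estimates together prove (A.1). □
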